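\documentclass[11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\T}{\mathbb T}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\C}{\mathcal C}
\newcommand{\eps}{\varepsilon}
\newcommand{\rr}{r_{\leftrightarrow}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\spn}[1]{\lVert #1\rVert_{\mathrm{sp}}}
\DeclareMathOperator{\osc}{osc}

\title[Two-sided martingales in Banach spaces]
{Large deviation inequalities for two-sided martingales in Banach spaces}
\author{Claude}
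\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Call a martingale difference sequence two-sided if it remains one when read
backwards. We ask how smooth a Banach space must be for such sequences to satisfy
large deviation inequalities. For every $r\in(1,2]$ we construct a space which is
not $r$-smooth, and in which two-sided sequences satisfy the exponential and
polynomial inequalities of Fan and Giraudo with the Hilbert space exponents, under
the same tail assumptions taken in both directions of time. On the other hand, every
separable space which is not $r$-smooth for any $r>1$ carries bounded, stationary,
ergodic, reversible martingale differences whose large deviation probabilities decay
arbitrarily slowly. We deduce all possible pairs formed by the martingale type index
of a space and its two-sided analogue.
\end{abstract}

\maketitle

\section{Introduction}

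Let $(B,\norm{\cdot})$ be a real separable Banach space, and let
$S_n=X_1+\dots+X_n$ be a sum of $B$-valued random variables. This paper studies the
decay of
\[
 \PP\Big(\max_{1\le k\le n}\norm{S_k}>nx\Big),\qquad n\ge1,\ x>0,
\]
when the $X_i$ are martingale differences in both directions of time.

For ordinary real martingale differences, the optimal rates were found by Lesigne
and Voln\'y \cite{LV} and by Fan, Grama and Liu \cite{FGL}. Fan and Giraudo
\cite[Theorems 2.1 and 2.4]{FG} extended them to $2$-smooth spaces. For a martingale
difference sequence $(X_i,\F_i)$ in a Hilbert space, their results read as follows.
\begin{itemize}
\item If $\alpha\in(0,1)$ and
$\PP(\norm{X_i}>t)\le C_1\exp\{-t^{2\alpha/(1-\alpha)}\}$ for all $i$ and $t>0$, then
\begin{equation}\label{FG1}
 \PP\Big(\max_{k\le n}\norm{S_k}>nx\Big)
 \le C(\alpha,x,C_1)\exp\big\{-(x/4)^{2\alpha}n^\alpha\big\}.
\end{equation}
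\item If $p_2\ge p_1>2$, $\PP(\norm{X_i}>t)\le C_1t^{-p_1}$ and
$\PP(\EE[\norm{X_i}^2\mid\F_{i-1}]>t^2)\le C_2t^{-p_2}$ for all $i$ and $t>0$, then
\begin{equation}\label{FG2}
 \PP\Big(\max_{k\le n}\norm{S_k}>nx\Big)
 \le C(p_1,p_2)\Big(\frac{C_1}{x^{p_1}n^{p_1-1}}+\frac{C_2}{x^{p_2}n^{p_2/2}}\Big).
\end{equation}
\end{itemize}
They also give a version of \eqref{FG2} in $r$-smooth spaces, in which the power
$p_2/2$ drops to $p_2(1-1/r)$. Smoothness is the natural assumption for general
martingales: it is characterized by a moment inequality \cite{P75} and by an Azuma
type inequality \cite{Luo}.

On the real line, the powers $\alpha$ and $p_2/2$ are attained by sequences
$X_i=Y\eps_i$, where the $\eps_i$ are Rademacher variables independent of $Y$. Such
a sequence also appears in \cite[Remark 2.3]{FG}. Its law is invariant under time
reversal, so reversibility does not improve the scalar exponents. The martingales
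used to detect a lack of smoothness are quite different. They descend a tree, and
each increment typically reveals the whole past. This raises the question treated
here: \emph{how much smoothness is needed when the increments are centered given the
future as well as given the past?}

The answer has two parts. No prescribed power of smoothness is necessary for the
Hilbert space rates (Theorems \ref{th1} and \ref{th2}). However, some smoothness is
necessary for any rate at all (Theorem \ref{th3}). The two-sided rates are not
determined by Rademacher type either, even among smooth spaces (Theorem \ref{th4}).
We are not aware of earlier work on this question. Related results are discussed
after the statements, for which we need the following definitions.

\begin{definition}
A finite or infinite sequence $(X_i)$ of integrable $B$-valued random variables is a
\emph{two-sided martingale difference sequence} if there are $\sigma$-algebras
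$\F_0\subset\F_1\subset\cdots$ and $\G_1\supset\G_2\supset\cdots$ such that each
$X_i$ is measurable for both $\F_i$ and $\G_i$, and
\[
 \EE[X_i\mid\F_{i-1}]=0=\EE[X_i\mid\G_{i+1}].
\]
\end{definition}

Independent centered sequences are two-sided. So is every stationary martingale
difference sequence which is \emph{reversible}, meaning that $(X_1,\dots,X_n)$ and
$(X_n,\dots,X_1)$ have the same law for all $n$.

The space $B$ is called $r$-smooth, for $1<r\le2$, if it has an equivalent norm
whose modulus of smoothness is $O(t^r)$. By Pisier's theorem \cite{P75,P16}, this
holds if and only if, for some $D$, all $B$-valued martingale difference sequences
satisfy
\begin{equation}\label{type}
 \EE\norm{S_n}^r\le D\sum_{i=1}^n\EE\norm{X_i}^r,\qquad n\ge1.
\end{equation}
Moreover, $B$ is $r$-smooth for some $r>1$ if and only if it is superreflexive.

\begin{definition}
Let $r(B)$ be the supremum of the $r\in[1,2]$ for which \eqref{type} holds, with
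some $D$, for all martingale difference sequences in $B$. Define $\rr(B)$ in the
same way, using only two-sided sequences.
\end{definition}

\section{Main results}

We first describe the spaces. Let $\T$ be the tree of finite words in $\{-1,1\}$,
with length $|v|$ and prefix order $\preceq$. Let $\T_j$ be the set of words whose
length is a multiple of $2^j$. For a separable Banach space $E$, a function
$y:\T\to E$ and words $v\preceq w$, put
\[
 y[v,w)=\sum_{v\preceq u\prec w}y(u),\qquad
 a_{j,v}(y)=\max\big\{\norm{y[v,w)}_E:\ w\succeq v,\ |w|\le|v|+2^j\big\}.
\]
For $0<s<1/2$, let $B_s(E)$ be the space of functions $y$ such that
\[
 \norm{y}^2:=\sum_{j\ge0}4^{-sj}\sum_{v\in\T_j}a_{j,v}(y)^2<\infty .
\]
The term $j=0$ equals $\norm{y}_2^2:=\sum_u\norm{y(u)}_E^2$. The space $B_s(E)$ is a
closed subspace of a countable $\ell^2$-sum of finite powers of $E$, hence a
separable Banach space. We write $B_s=B_s(\mathbb R)$ and
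$K_s=20\cdot2^{\lceil2/s\rceil}$.

\begin{theorem}\label{th1}
Let $0<s<1/2$, and let $(X_i)$ be a two-sided martingale difference sequence in $B_s$.
\begin{enumerate}
\item[(i)] Let $\alpha\in(0,1)$. If
$\PP(\norm{X_i}>t)\le C_1\exp\{-t^{2\alpha/(1-\alpha)}\}$ for all $i$ and $t>0$,
then, for all $n$ and $x>0$,
\[
 \PP\Big(\max_{k\le n}\norm{S_k}>nx\Big)\le C(\alpha,x,C_1,s)
 \exp\Big\{-\Big(\frac{x}{28K_s}\Big)^{2\alpha}n^\alpha\Big\}.
\]
\item[(ii)] Let $p_2\ge p_1>2$. Assume that, for all $i$ and $t>0$, and for both
$\mathcal H=\F_{i-1}$ and $\mathcal H=\G_{i+1}$,
\[
 \PP(\norm{X_i}>t)\le C_1t^{-p_1},\qquad
 \PP\big(\EE[\norm{X_i}^2\mid\mathcal H]>t^2\big)\le C_2t^{-p_2}.
\]
Then \eqref{FG2} holds with a constant $C(p_1,p_2,s)$.
\item[(iii)] For all $p\ge1$ and all $n$,
\[
 \EE\max_{k\le n}\norm{S_k}^p\le C(p,s)\,\EE\Big(\sum_{i=1}^n\norm{X_i}^2\Big)^{p/2}.
\]
In particular, $\rr(B_s)=2$.
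\end{enumerate}
\end{theorem}

For small $s$, these spaces have very little smoothness.

\begin{theorem}\label{th2}
For $0<s<1/2$ we have $r(B_s)=1/(1-s)$. Moreover, there are $c>0$ and a martingale
difference sequence in the unit ball of $B_s$ such that $\norm{S_n}\ge cn^{1-s}$
almost surely for all $n$.
\end{theorem}

\begin{remark}
Theorem \ref{th1} fails without the backward condition. Indeed, multiply the
sequence of Theorem \ref{th2} by an independent integrable $Y\ge0$. This gives
martingale differences with $\norm{X_i}\le Y$ and
$\PP(\norm{S_n}>n)\ge\PP(Y>n^s/c)$. If $\PP(Y>t)=\exp\{-t^{2\alpha/(1-\alpha)}\}$
and $s<(1-\alpha)/2$, the rate in (i) is violated. If $Y$ is Pareto with index
$p>2$, the lower bound has order $n^{-sp}$, whereas (ii) with $p_1=p_2=p$ gives
$n^{-p/2}$.
\end{remark}

\begin{remark}
The norm of $B_s$ combines sums along segments, as in the James tree space
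\cite{J74}, with a weighted sum over scales, as in the interpolation spaces studied
by Pisier and Xu \cite{PX}. Superreflexive spaces whose Rademacher type exceeds
their smoothness go back to Pisier \cite{P75b}. Theorem \ref{th1} follows from a
deterministic inequality, Lemma \ref{path}. Rakhlin and Sridharan \cite{RS} derive
martingale tail bounds from deterministic inequalities with one predictable family
of functionals. Here two families are used, one for each direction of time.
\end{remark}

We now turn to spaces with no smoothness.

\begin{theorem}\label{th3}
Let $B$ be a separable Banach space which is not $r$-smooth for any $r>1$.
\begin{enumerate}
\item[(i)] For all $n\ge1$ and $\eps\in(0,1)$, there is a finitely valued two-sided
martingale difference sequence $X_1,\dots,X_n$ in the unit ball of $B$ such that
\[
 \PP\Big(\Big\|\sum_{i\in I}X_i\Big\|\ge(1-\eps)\,\#I
 \ \text{ for all }I\subset\{1,\dots,n\}\Big)\ge1-\eps .
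\]
\item[(ii)] For every positive sequence $\delta_n\to0$, there is a stationary,
ergodic, reversible martingale difference sequence in the unit ball of $B$ such that
\[
 \PP(\norm{S_n}>n-1)\ge\delta_n\qquad\text{for all large }n .
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Without the backward condition, the existence of bounded martingale differences with
linearly growing sums in such spaces is classical \cite{P75,P16}. Theorem \ref{th3}
applies in particular to James' nonreflexive spaces of type $2$ \cite{J78}, where
independent centered sequences satisfy \eqref{type} with $r=2$. The closest result
we know that involves reversibility is the recent theorem that nontrivial Markov
type forces superreflexivity \cite{OAI}. It concerns the increments of a function of
a stationary reversible Markov chain, and these are martingale differences only when
they vanish.
\end{remark}

Together, the three theorems determine how much can be gained from the backward
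condition.

\begin{corollary}\label{cor}
As $B$ ranges over separable Banach spaces, the pair $(r(B),\rr(B))$ ranges exactly
over
\[
 \{(1,1)\}\cup\{(r,\rho):\ 1<r\le\rho\le2\}.
\]
\end{corollary}

One might guess that, for superreflexive $B$, the index $\rr(B)$ is the supremum of
the Rademacher types of $B$. The last result shows that this is false.

\begin{theorem}\label{th4}
For $0<s<1/4$, the space $B_s(B_s)$ is superreflexive and has Rademacher type $2$,
but $\rr(B_s(B_s))\le1/(1-2s)<2$.
\end{theorem}

\section{Proof of Theorems}

The proofs of Theorems \ref{th1}, \ref{th2} and \ref{th4} compare the scales $j$ and
$j-d$, where $d\ge1$ is an integer chosen in each proof. Put $K=2^d$. For $j\ge d$
and $v\in\T_j$, let
\[
 \C_{j,v}=\{u\in\T_{j-d}:\ u\succeq v,\ |u|<|v|+2^j\}.
\]
Let $w\succeq v$ with $|w|\le|v|+2^j$. Let $v=u_0\prec\dots\prec u_t$ be the
prefixes of $w$ that lie in $\C_{j,v}$, and put $u_{t+1}=w$. Then $t<K$ and
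\begin{equation}\label{split}
 y[v,w)=\sum_{l=0}^t y[u_l,u_{l+1}),\qquad
 \norm{y[u_l,u_{l+1})}_E\le a_{j-d,u_l}(y).
\end{equation}
For fixed $j$ the sets $\C_{j,v}$ partition $\T_{j-d}$. Hence, for any real numbers
$\beta_{j,v}$,
\begin{equation}\label{shift}
 \sum_{j\ge d}4^{-sj}\sum_{v\in\T_j}\sum_{u\in\C_{j,v}}\beta_{j-d,u}^2
 =K^{-2s}\sum_{j\ge0}4^{-sj}\sum_{v\in\T_j}\beta_{j,v}^2 .
\end{equation}
For the scales $j<d$ we use the Cauchy--Schwarz bound
\begin{equation}\label{low}
 \sum_{v\in\T_j}a_{j,v}(y)^2\le2^j\norm{y}_2^2 .
\end{equation}

\subsection{Proof of Theorem \ref{th1}}

For a finite real sequence $(c_i)$, let $\osc(c_i)=\max_I|\sum_{i\in I}c_i|$, where
$I$ runs over the intervals of indices. If $(\lambda_i)$ is monotone with values in
$[0,\lambda]$, then
\begin{equation}\label{abel}
 \osc(\lambda_ic_i)\le\lambda\osc(c_i).
\end{equation}
Indeed, $\lambda_i=\int_0^\lambda\mathbf 1_{\{\lambda_i>t\}}\,dt$, and each set
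$\{i:\lambda_i>t\}$ is an interval. For a sequence $z=(z_1,\dots,z_n)$ in
$\ell^2(\Gamma)$, with $\Gamma$ countable, put
\[
 \Psi(z)=\Big(\sum_{\gamma\in\Gamma}\osc(z_i(\gamma))^2\Big)^{1/2}
 \le\sum_{i=1}^n\norm{z_i}_2 .
\]
We need a pathwise form of Doob's inequality, in the spirit of \cite{ABPST}.

\begin{lemma}\label{doob}
There are vectors $\theta_i$ in the unit ball of $\ell^2(\Gamma)$, each a Borel
function of $z_1,\dots,z_{i-1}$, such that
\[
 \Psi(z)\le2\Big(\sum_{i=1}^n\norm{z_i}_2^2\Big)^{1/2}
 +4\osc(\langle\theta_i,z_i\rangle).
\]
\end{lemma}

\begin{proof}
Let $M_k=z_1+\dots+z_k$ and $M_0=0$. Define, coordinatewise,
\[
 U_k=M_k-\min_{0\le l\le k}M_l,\qquad L_k=\max_{0\le l\le k}M_l-M_k .
\]
The numbers $\Psi_k:=\norm{U_k+L_k}_2$ increase to $\Psi_n=\Psi(z)$. Since
$U_k=(U_{k-1}+z_k)^+$ and $L_k=(L_{k-1}-z_k)^+$, we have, coordinatewise,
\[
 (U_n+L_n)^2\le2U_n^2+2L_n^2\le4\sum_iz_i^2+4\sum_i(U_{i-1}-L_{i-1})z_i .
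\]
Put $\theta_i=(U_{i-1}-L_{i-1})/\Psi_{i-1}$, with $0/0=0$. Then
$\norm{\theta_i}_2\le1$. Summing over $\Gamma$ and using \eqref{abel} with
$\lambda_i=\Psi_{i-1}$ gives
\[
 \Psi_n^2\le4\sum_i\norm{z_i}_2^2+4\Psi_n\osc(\langle\theta_i,z_i\rangle).
\]
Finally, $t^2\le a+bt$ with $a,b\ge0$ implies $t\le\sqrt a+b$.
\end{proof}

\begin{lemma}\label{path}
Let $y_1,\dots,y_n\in B_s$ and $V=\sum_i\norm{y_i}^2$. There are linear functionals
$f_i,g_i$ on $B_s$ of norm at most $1$, with $f_i$ depending only on
$y_1,\dots,y_{i-1}$ and $g_i$ only on $y_{i+1},\dots,y_n$, such that
\[
 \max_{k\le n}\norm{y_1+\dots+y_k}
 \le K_s\big(\sqrt V+\osc(f_i(y_i))+\osc(g_i(y_i))\big).
\]
The values $f_i(y)$ and $g_i(y)$ are Borel functions of $(y,y_1,\dots,y_n)$.
\end{lemma}

\begin{proof}
Take $d=\lceil2/s\rceil$, so that $K^{-s}\le1/4$. Write $y_I=\sum_{i\in I}y_i$. For
an interval $J\subset[1,n]$, let
\[
 A_{j,v}(J)=\max_{I\subset J}a_{j,v}(y_I),\qquad
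 R_{j,v}(J)=\Big(\sum_{u\in\C_{j,v}}A_{j-d,u}(J)^2\Big)^{1/2},
\]
where $I$ runs over intervals, and $R_{j,v}$ is defined for $j\ge d$. Both
quantities vanish for $J=\emptyset$ and increase with $J$. Also, $A_{j,v}$ is
subadditive on adjacent intervals. We omit $J$ when $J=[1,n]$. Put
\[
 \Phi=\Big(\sum_{j\ge0}4^{-sj}\sum_{v\in\T_j}A_{j,v}^2\Big)^{1/2}.
\]
Then $\max_k\norm{y_1+\dots+y_k}\le\Phi\le\sum_i\norm{y_i}<\infty$, so it suffices
to bound $\Phi$.

\emph{Step 1: reduction to heavy nodes.}
Call $u\in\C_{j,v}$ heavy if $A_{j-d,u}>R_{j,v}/K$. Let $H_{j,v}$ be the maximum of
$\osc(y_i[v,u))$ over the heavy $u\in\C_{j,v}$, or $0$ if there is none.

Apply \eqref{split} to $y_I$, and let $u_l$ be the last heavy node among
$u_0,\dots,u_t$. The terms before the $l$-th add up to $y_I[v,u_l)$, which is at most
$H_{j,v}$ in absolute value. The $l$-th term is bounded by $R_{j,v}$, and each later
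term by $R_{j,v}/K$. If no $u_l$ is heavy, every term is bounded by $R_{j,v}/K$.
In both cases,
\[
 A_{j,v}\le H_{j,v}+2R_{j,v}\qquad(j\ge d).
\]
By \eqref{shift}, the terms $2R_{j,v}$ contribute at most $2K^{-s}\Phi\le\Phi/2$ to
$\Phi$.

Regard $y=(y_1,\dots,y_n)$ as a sequence in $\ell^2(\T)$. The function
$o(u)=\osc(y_i(u))$ satisfies $A_{j,v}\le a_{j,v}(o)$ and $\norm{o}_2=\Psi(y)$. By
\eqref{low}, the scales $j<d$ contribute at most $\sqrt K\,\Psi(y)$. Therefore
\begin{equation}\label{step1}
 \Phi\le2\sqrt K\,\Psi(y)
 +2\Big(\sum_{j\ge d}4^{-sj}\sum_{v\in\T_j}H_{j,v}^2\Big)^{1/2}.
\end{equation}

\emph{Step 2: a heavy node is detected by the past or by the future.}
For $j\ge d$ and $u\in\C_{j,v}$, define, with $0/0=0$,
\begin{align*}
 y_i^+(j,u)&=2^{-sj}\,\frac{A_{j-d,u}([1,i-1])}{R_{j,v}([1,i-1])}\;y_i[v,u),\\
 y_i^-(j,u)&=2^{-sj}\,\frac{A_{j-d,u}([i+1,n])}{R_{j,v}([i+1,n])}\;y_i[v,u).
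\end{align*}
The squares of the fractions sum to at most $1$ over $u\in\C_{j,v}$, and
$|y_i[v,u)|\le a_{j,v}(y_i)$. Since $d\ge1$, it follows that
\begin{equation}\label{contr}
 \norm{y_i}_2^2+\norm{y_i^\pm}_2^2\le\norm{y_i}^2 .
\end{equation}

Fix a heavy $u\in\C_{j,v}$ and write $A=A_{j-d,u}>0$. Let $m$ be the least index
with $A_{j-d,u}([1,m])\ge A/2$. By subadditivity, $A_{j-d,u}([m,n])\ge A/2$ as well.
For $i>m$,
\[
 2^{-sj}y_i[v,u)=R_{j,v}([1,i-1])\cdot\frac1{A_{j-d,u}([1,i-1])}\cdot y_i^+(j,u).
\]
The first factor is nondecreasing in $i$ and at most $KA$. The second is
nonincreasing and at most $2/A$. We apply \eqref{abel} twice on $\{i>m\}$, and argue
in the same way with $y_i^-$ on $\{i<m\}$. This gives
\[
 2^{-sj}\osc(y_i[v,u))
 \le2K\osc(y_i^+(j,u))+2K\osc(y_i^-(j,u))+2^{-sj}a_{j,v}(y_m).
\]
Bound $a_{j,v}(y_m)^2$ by $\sum_ia_{j,v}(y_i)^2$, choose $u$ attaining $H_{j,v}$,
and take the $\ell^2$ norm over $(j,v)$. Then \eqref{step1} yields
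\[
 \Phi\le2\sqrt K\,\Psi(y)+4K\Psi(y^+)+4K\Psi(y^-)+2\sqrt V .
\]

\emph{Step 3: the functionals.}
Let $z_i=(y_i,y_i^+)$ in the Hilbert direct sum. Since
$\Psi(z)^2=\Psi(y)^2+\Psi(y^+)^2$ and $4K+16K^2\le25K^2$,
\[
 \Phi\le5K\Psi(z)+4K\Psi(y^-)+2\sqrt V .
\]
By \eqref{contr}, $z_i=T_iy_i$ for a linear contraction $T_i$ which depends only on
$y_1,\dots,y_{i-1}$. Take $\theta_i$ from Lemma \ref{doob} and put
$f_i=\langle\theta_i,T_i\,\cdot\,\rangle$. Define $g_i$ likewise from the reversed
sequence $y_n^-,\dots,y_1^-$. Lemma \ref{doob} then gives
\[
 \Phi\le(18K+2)\sqrt V+20K\osc(f_i(y_i))+16K\osc(g_i(y_i)).
\]
Since $K_s=20K$, the lemma follows.
\end{proof}

Fix $n$ and apply Lemma \ref{path} to $X_1,\dots,X_n$. Put $\xi_i=f_i(X_i)$ and
$\zeta_i=g_i(X_i)$. Then $|\xi_i|,|\zeta_i|\le\norm{X_i}$, and
$(\xi_i,\F_i)_{i\le n}$ and $(\zeta_{n+1-i},\G_{n+1-i})_{i\le n}$ are real
martingale difference sequences. Part (iii) follows from the scalar
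Burkholder--Davis--Gundy inequality.

For (i) and (ii), enlarge the probability space by an independent Rademacher
sequence $(\eta_i)$. Let $(e_i)_{i\ge0}$ be orthonormal in $\ell^2$, and set
\[
 Y_i=2^{-1/2}\big(\xi_ie_0+\eta_i\norm{X_i}e_i\big),\qquad Z_i=\zeta_{n+1-i}.
\]
The $Y_i$ are martingale differences for $\F_i\vee\sigma(\eta_1,\dots,\eta_i)$, and
$\norm{Y_i}_2\le\norm{X_i}$. Let $Y^*$ and $Z^*$ be the maximal norms of the partial
sums of these two sequences. Then $\sqrt V\le\sqrt2\,Y^*$,
$\osc(\xi_i)\le2\sqrt2\,Y^*$ and $\osc(\zeta_i)\le2Z^*$. As $3\sqrt2+2<7$,
\[
 \PP\Big(\max_{k\le n}\norm{S_k}>nx\Big)
 \le\PP\Big(Y^*>\frac{nx}{7K_s}\Big)+\PP\Big(Z^*>\frac{nx}{7K_s}\Big).
\]
Both $(Y_i)$ and $(Z_i)$ satisfy the assumptions of \eqref{FG1} in case (i), and
those of \eqref{FG2} in case (ii). This proves Theorem \ref{th1}. \qed

\subsection{Proof of Theorem \ref{th2}}

Let $(\eps_i)$ be a Rademacher sequence, let $e_u$ be the indicator of the word $u$,
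and put
\begin{equation}\label{haar}
 h_i=e_{(\eps_1,\dots,\eps_{i-1},\eps_i)}-e_{(\eps_1,\dots,\eps_{i-1},-\eps_i)}.
\end{equation}
These are martingale differences, and $\norm{h_i}\le2(1-4^{-s})^{-1/2}$. For
$w=(\eps_1,\dots,\eps_{n+1})$ we have $(h_1+\dots+h_n)[\emptyset,w)=n$. Using the
scale $j$ with $n<2^j\le2n$, we get
\begin{equation}\label{growth}
 \norm{h_1+\dots+h_n}\ge(2n)^{-s}n .
\end{equation}
After normalization this proves the second assertion, and it shows that
$r(B_s)\le1/(1-s)$.

For the converse, let $\tau_n(B)$ be the supremum of
$\EE\norm{\sum_{i\le n}\eps_iy_i}$ over all functions
$y_i=y_i(\eps_1,\dots,\eps_{i-1})$ with values in the unit ball of $B$. We use the
following result of Pisier \cite{P75}; see also \cite[Theorem 5]{RS}.

\begin{lemma}\label{pisier}
If $1<q\le2$ and $\tau_n(B)=O(n^{1/q})$, then $r(B)\ge q$.
\end{lemma}

Since $\tau_n(\ell^2)\le\sqrt n$, it remains to apply the next lemma with
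$E=\mathbb R$ and $\gamma=1/2$. Its proof uses the heavy path decomposition of
Sleator and Tarjan \cite{ST}.

\begin{lemma}\label{heavy}
Let $0<s<1/2$ and $1/2\le\gamma<1$. If $\tau_n(\ell^2(E))=O(n^\gamma)$, then
$\tau_n(B_s(E))=O(n^{1-2s(1-\gamma)})$.
\end{lemma}

\begin{proof}
Fix $d\ge1$ and $y\in B_s(E)$. For $j\ge d$ and $v\in\T_j$, regard $\C_{j,v}$ as a
tree with root $v$, and give each node $u$ the mass
\[
 m_{j,u}(y)=\sum_{u'\in\C_{j,v},\ u'\succeq u}a_{j-d,u'}(y)^2 .
\]
For each nonterminal $u$, select a child $u'$ of maximal mass and put
$\widehat y(j,u')=2^{-sj}y[u,u')$. Put $\widehat y(j,u')=0$ at all nodes which are
not selected. By \eqref{shift},
\[
 \norm{\widehat y}_2^2\le\sum_{j\ge d}4^{-sj}\sum_{v\in\T_j}m_{j,v}(y)
 =K^{-2s}\norm{y}^2 .
\]

In \eqref{split}, the $l$-th term has norm at most $m_{j,u_l}(y)^{1/2}$. Whenever
$l<t$ and $u_{l+1}$ is not selected, the mass of $u_{l+1}$ is at most half that of
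$u_l$. So the norms of these terms and of the last term add up to at most
$\sum_{k\ge0}2^{-k/2}m_{j,v}(y)^{1/2}$. Hence
\[
 \Big\|2^{-sj}y[v,w)-\sum_{l=1}^t\widehat y(j,u_l)\Big\|_E
 \le4\cdot2^{-sj}m_{j,v}(y)^{1/2}.
\]
Apply this to $y_1,\dots,y_n$, sum with signs, and use the Cauchy--Schwarz
inequality in $l$. Then take the maximum over $w$ and the $\ell^2$ norm over
$(j,v)$, and use \eqref{low} for $j<d$. We obtain
\[
 \Big\|\sum_i\eps_iy_i\Big\|
 \le C(s)K^{1/2-s}\Big\|\sum_i\eps_iy_i\Big\|_2
 +K^{1/2}\Big\|\sum_i\eps_i\widehat y_i\Big\|_2+4K^{-s}\sum_i\norm{y_i}.
\]
If $y_i$ is a function of $\eps_1,\dots,\eps_{i-1}$, then so is $\widehat y_i$. Thus
$\tau_n(B_s(E))\le C(K^{1/2-s}n^\gamma+K^{-s}n)$, with $C$ independent of $d$ and
$n$. Choose $d$ such that $n^{2(1-\gamma)}<K\le2n^{2(1-\gamma)}$.
\end{proof}

\subsection{Proof of Theorem \ref{th3}}

We first build a sequence which is approximately two-sided, and then correct its
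law. Let $c_{00}$ be the space of finitely supported real sequences, with unit
vectors $e_t$.

Since $B$ is not superreflexive, some nonreflexive space is finitely representable
in it. By a theorem of James \cite{J64}, that space has vectors $z_t$ and
functionals $\varphi_k$ of norm at most $1$ with
$\varphi_k(z_t)=\frac12\mathbf 1_{\{k\le t\}}$. Passing to a Brunel--Sucheston
spreading model of $(z_t)$ \cite{BS}, we obtain a norm $\spn{\cdot}$ on $c_{00}$
with the following properties.
\begin{enumerate}
\item[(a)] $\frac12\max_k|\sum_{t\ge k}y(t)|\le\spn{y}\le\norm{y}_1$.
\item[(b)] $\spn{\sum_ly(l)e_{t_l}}=\spn{y}$ whenever $t_1<t_2<\cdots$.
\item[(c)] Every finite-dimensional subspace embeds in $B$ with distortion
arbitrarily close to $1$.
\end{enumerate}

We also use a result of Gravin, Sun and Tang \cite[Lemma 2.4]{GST}.

\begin{lemma}\label{osi}
For all $L\ge1$ and $\delta>0$, there are finitely valued random positive integers
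$t_1<\dots<t_L$ with the following property. If $A,A'\subset\{1,\dots,L\}$ have the
same cardinality, then the laws of the increasing tuples $t_A=(t_l)_{l\in A}$ and
$t_{A'}$ are at $\ell^1$ distance at most $\delta$.
\end{lemma}

Subtracting conditional means in one direction of time may destroy the martingale
property in the other. The next lemma corrects both directions at once, provided
that the errors are small in $\ell^1$.

\begin{lemma}\label{correct}
Let $\mu$ be the law of a finitely valued sequence $W_1,\dots,W_n$ in $c_{00}$, with
$\spn{W_i}\le1$ and $\norm{W_i}_1\le\Lambda$, where $\Lambda\ge1$. Put
\[
 \Delta_+=\sum_i\EE\big\|\EE[W_i\mid W_k,\,k<i]\big\|_1,\qquad
 \Delta_-=\sum_i\EE\big\|\EE[W_i\mid W_k,\,k>i]\big\|_1,
\]
and $\Delta=\Delta_-+(1+n\Lambda)\Delta_+$. Then there is a finitely valued
two-sided martingale difference sequence in the unit ball of $\spn{\cdot}$ whose law
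is at least $\mu/(1+2^n\Delta)$.
\end{lemma}

\begin{proof}
Equip finitely supported signed measures with the total variation norm. Define
linear operators on such measures on $c_{00}$ by their values on Dirac masses:
\[
 \Pi\delta_y=\delta_0,\qquad
 Q\delta_y=\tfrac12\sum_ty(t)(\delta_{e_t}-\delta_{-e_t}).
\]
The measure $Q\nu$ depends only on the first moment of $\nu$ and has the same first
moment. Its total mass is $0$, and its norm is the $\ell^1$ norm of that moment.
Hence $\Pi^2=\Pi$, $Q^2=Q$ and $\Pi Q=Q\Pi=0$. On measures on $(c_{00})^n$, let
\[
 F_k=\Id^{\otimes(k-1)}\otimes Q\otimes\Pi^{\otimes(n-k)},\qquad
 G_k=\Pi^{\otimes(k-1)}\otimes Q\otimes\Id^{\otimes(n-k)}.
\]
These $2n$ projections commute, and $F_kF_l=G_kG_l=0$ for $k\ne l$. Moreover,
$\norm{F_k\mu}$ and $\norm{G_k\mu}$ are the $k$-th terms of $\Delta_+$ and
$\Delta_-$. In particular, a probability measure annihilated by all $F_k$ and $G_k$
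is the law of a two-sided martingale difference sequence.

Let $F=\sum_kF_k$, $G=\sum_kG_k$ and
\[
 \sigma=(\Id-G)(\Id-F)\mu-\mu=-G\mu-(\Id-G)F\mu .
\]
Then $\mu+\sigma$ is annihilated by all $F_k$ and $G_k$, and $\sigma$ has total mass
$0$. Each coordinate of a point in the support of $F\mu$ or of $\sigma$ is $0$, some
$\pm e_t$, or a value of some $W_i$. Thus $\norm{G_kF\mu}\le\Lambda\Delta_+$, and so
$\norm{\sigma}\le\Delta$.

Let $\tau$ be the sum of the images of $|\sigma|$ under the $2^n$ maps
$(y_1,\dots,y_n)\mapsto(\pm y_1,\dots,\pm y_n)$. Then $\tau\ge|\sigma|$. Since
$Q\delta_{-y}=-Q\delta_y$, all $F_k$ and $G_k$ annihilate $\tau$. The measure
$\mu+\sigma+\tau$ is therefore annihilated by all of them. It dominates $\mu$ and
has mass at most $1+2^n\Delta$. Its normalization is the required law.
\end{proof}

\emph{Proof of} (i). A \emph{block} is a probability vector in $c_{00}$. We write
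$b<b'$ if the support of $b$ lies to the left of that of $b'$. Define
\[
 \phi(N)=\inf\Big\{\Big\|\sum_{j=1}^{2N}(-1)^jb_j\Big\|_{\mathrm{sp}}:\
 b_1<\dots<b_{2N}\text{ blocks}\Big\}.
\]

\emph{Case 1: $\sup_N\phi(N)<C<\infty$.}
Choose blocks whose alternating sum has norm at most $C$, and put
$c_j=b_{2j}-b_{2j-1}$. Deleting a term $c_j$ from a sum of distinct $c_k$ does not
increase the norm, by the following averaging argument of Brunel and Sucheston.
Shift the later terms $M$ places to the right, and shift $c_j$ by $0,1,\dots,M-1$
places. By (b), the norm is unchanged. The average of these shifts of $c_j$ tends
to $0$ in $\ell^1$ as $M\to\infty$, because the coordinates of $c_j$ sum to zero.

Hence all sums of distinct $c_j$ have norm at most $C$. Convexity and (a) give
\[
 \tfrac12\max_j|\lambda_j|\le\Big\|\sum_{j=1}^N\lambda_jc_j\Big\|_{\mathrm{sp}}
 \le2C\max_j|\lambda_j| .
\]
By (c), $B$ contains the spaces $\ell^\infty_N$ uniformly. It therefore contains the
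spaces $\ell^1_n$ uniformly, and hence almost isometrically \cite{Gi}. Take
$X_i=\eps_iy_i$, where $y_1,\dots,y_n$ in the unit ball of $B$ satisfy
$\norm{\sum_i\lambda_iy_i}\ge(1-\eps)\sum_i|\lambda_i|$ for all scalars $\lambda_i$.

\emph{Case 2: $\phi$ is unbounded.}
Fix $\kappa>0$ with $(1+\kappa)^{-2}\ge1-\eps$. Choose $N$ with
$\phi(N)>2^{n+1}n/\kappa$, and blocks $b_1<\dots<b_{2N}$ whose alternating sum has
norm $\rho\in[\phi(N),(1+\kappa)\phi(N)]$.

Take translates $b_{1,j},\dots,b_{n,j}$ of each $b_j$, placed so that
$b_{i,j}<b_{i',j'}$ whenever $j<j'$, and
\begin{equation}\label{zigzag}
 b_{1,j}<\dots<b_{n,j}\quad(j\text{ odd}),\qquad
 b_{n,j}<\dots<b_{1,j}\quad(j\text{ even}).
\end{equation}
Let $\{1,\dots,L\}$ contain all their supports. With $(t_l)$ from Lemma \ref{osi},
put
\[
 \widetilde b_{i,j}=\sum_lb_{i,j}(l)e_{t_l},\qquad
 W_i=\frac1\rho\sum_{j=1}^{2N}(-1)^j\,\widetilde b_{i,j}.
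\]
By (b), $\spn{W_i}=1$. Also $\norm{W_i}_1=2N/\rho=:\Lambda\ge1$. For nonempty $I$,
the averages of $\widetilde b_{i,j}$ over $i\in I$ form $2N$ successive blocks. By
the definition of $\phi$,
\begin{equation}\label{big}
 \Big\|\sum_{i\in I}W_i\Big\|_{\mathrm{sp}}\ge\frac{\phi(N)}{\rho}\,\#I
 \ge\frac{\#I}{1+\kappa}\qquad\text{for all }I\subset\{1,\dots,n\}.
\end{equation}

We now bound the conditional means. Suppose that $l,l'\le L$ lie in an interval
disjoint from a set $A\subset\{1,\dots,L\}$. Then $l$ has the same rank in
$A\cup\{l\}$ as $l'$ has in $A\cup\{l'\}$. Lemma \ref{osi} gives
\[
 \EE\big\|\EE[e_{t_l}-e_{t_{l'}}\mid t_A]\big\|_1
 =\sum_{a,m}\big|\PP(t_A=a,\,t_l=m)-\PP(t_A=a,\,t_{l'}=m)\big|\le\delta .
\]
By convexity, the same bound holds for $\widetilde b_{i,j}-\widetilde b_{i,j+1}$
whenever $b_{i,j}$ and $b_{i,j+1}$ are supported in a common interval disjoint from
$A$.

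First let $A$ be the union of the supports of the $b_{k,j}$ with $k<i$. By
\eqref{zigzag}, the last condition holds for every odd $j$, and these pairs exhaust
the terms of $W_i$. Since $W_1,\dots,W_{i-1}$ are functions of $t_A$, Jensen's
inequality gives $\Delta_+\le nN\delta/\rho$.

Next let $A$ be the union of the supports of the $b_{k,j}$ with $k>i$. The condition
now holds for every even $j<2N$. Only the terms $j=1$ and $j=2N$ are left unpaired,
so $\Delta_-\le n(N\delta+2)/\rho$.

The numbers $N$, $\rho$ and $\Lambda$ do not depend on $\delta$, and
$2^{n+1}n/\rho<\kappa$. Hence $2^n\Delta\le\kappa$ for small $\delta$. Lemma
\ref{correct} gives a two-sided sequence in the unit ball which satisfies
\eqref{big} with probability at least $1/(1+\kappa)$. By (c), the span of its values
embeds in $B$ by a linear contraction whose inverse has norm at most $1+\kappa$.
This proves (i).

\medskip
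\emph{Proof of} (ii). For $\ell\ge2$, let $\mu_\ell$ be the law given by (i) with
$n=\ell$ and $\eps=1/\ell$. Both the two-sided property and the estimate in (i) are
preserved by time reversal and by mixtures of laws. So we may assume that $\mu_\ell$
is invariant under reversal.

Choose a probability distribution $(\pi_\ell)_{\ell\ge2}$ with
$\sum_{\ell\ge2n}\pi_\ell\ge4\delta_n$ for all large $n$. Partition $\mathbb Z$ into
intervals by a stationary renewal process whose gap law is proportional to
$\pi_\ell/\ell$. Given the partition, fill the intervals independently, using the
law $\mu_\ell$ on each interval of length $\ell$.

The resulting sequence $(X_i)$ is stationary. It is ergodic, being a factor of a
Kakutani tower of integrable height over an i.i.d.\ shift. It is reversible, because
the law of the partition and each $\mu_\ell$ are invariant under reversal. It is a
martingale difference sequence conditionally on the partition, and hence also
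unconditionally.

The interval containing $1$ has length $\ell$ with probability $\pi_\ell$, and the
position of $1$ in it is uniform. If $\ell\ge2n$, this interval contains $[1,n]$
with probability at least $1/2$. Given that event, $\norm{S_n}\ge n-n/\ell>n-1$ with
probability at least $1/2$. Therefore, for large $n$,
\[
 \PP(\norm{S_n}>n-1)\ge\frac14\sum_{\ell\ge2n}\pi_\ell\ge\delta_n .
\]
This proves Theorem \ref{th3}. \qed

\subsection{Proof of Corollary \ref{cor}}

Clearly $r(B)\le\rr(B)$. If $r(B)=1$, as for $B=\ell^1$, then Theorem \ref{th3}(i)
gives two-sided sequences in the unit ball with
$\EE\norm{S_n}^r\ge\frac12(n/2)^r$. Hence $\rr(B)=1$.

Let $1<\rho\le2$. The space $\ell^\rho$ is $\rho$-smooth, and the sequence
$(\eps_ie_i)$ shows that both of its indices equal $\rho$. For $1<r<\rho$, take
$B=B_s\oplus\ell^\rho$ with $s=1-1/r$. Theorem \ref{th2} gives $r(B)=r$. By Theorem
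\ref{th1}(iii), two-sided sequences in $B_s$ satisfy \eqref{type} with every
exponent in $[1,2]$. Hence $\rr(B)=\rho$. \qed

\subsection{Proof of Theorem \ref{th4}}

Let $E=B_s$. By Theorem \ref{th2}, $E$ is superreflexive, and hence so is
$\ell^2(E)$. Thus $\tau_n(\ell^2(E))=O(n^\gamma)$ for some $\gamma\in[1/2,1)$.
Lemmas \ref{heavy} and \ref{pisier} show that $B_s(E)$ is superreflexive.

By Theorem \ref{th1}(iii), $E$ has Rademacher type $2$, with constant $T$ say. Fix
$y_1,\dots,y_n\in B_s(E)$ and put $S=\sum_i\eps_iy_i$. Let $c$ be a constant in
Kahane's inequality between the $L^4$ and $L^2$ norms of Rademacher sums. Choose $d$
with $(1+c)K^{-s}\le1/2$, and put
\[
 \beta_{j,v}=\norm{a_{j,v}(S)}_{L^2},\qquad
 R_{j,v}=\Big(\sum_{u\in\C_{j,v}}\beta_{j-d,u}^2\Big)^{1/2}\quad(j\ge d).
\]
This time, call $u\in\C_{j,v}$ heavy if $\beta_{j-d,u}>R_{j,v}/K^2$, and light
otherwise. The heavy nodes are deterministic, and there are at most $K^4$ of them.
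Kahane's inequality gives
\[
 \Big\|\max_{u\text{ light}}a_{j-d,u}(S)\Big\|_{L^2}
 \le c\Big(\sum_{u\text{ light}}\beta_{j-d,u}^4\Big)^{1/4}\le\frac{cR_{j,v}}K .
\]
Cut \eqref{split} at the last heavy node, as in Step 1 of Lemma \ref{path}, and
apply the type inequality of $E$ to $S[v,u)$ for each heavy $u$. This gives
\[
 \beta_{j,v}\le K^2T\Big(\sum_ia_{j,v}(y_i)^2\Big)^{1/2}+(1+c)R_{j,v}.
\]
Using \eqref{shift}, and \eqref{low} for $j<d$, we obtain
\[
 \big(\EE\norm S^2\big)^{1/2}
 \le(K^2+\sqrt K)\,T\Big(\sum_i\norm{y_i}^2\Big)^{1/2}
 +\tfrac12\big(\EE\norm S^2\big)^{1/2}.
\]
So $B_s(E)$ has type $2$.

Finally, let $(h_i)$ and $(h_i')$ be defined by \eqref{haar} from independent
Rademacher sequences $\eps$ and $\eps'$. For $1\le i\le n$, define $X_i\in B_s(E)$
by $X_i(u)=h_i(u)\,h'_{n+1-i}$. This sequence is two-sided with respect to
\[
 \F_i=\sigma(\eps',\eps_1,\dots,\eps_i),\qquad
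 \G_i=\sigma(\eps,\eps'_1,\dots,\eps'_{n+1-i}).
\]
Also $\norm{X_i}=\norm{h_i}\,\norm{h'_{n+1-i}}\le4/(1-4^{-s})$. For
$w=(\eps_1,\dots,\eps_{n+1})$ we have $S_n[\emptyset,w)=h_1'+\dots+h_n'$. Using the
scale $j$ with $n<2^j\le2n$ and then \eqref{growth}, we get
$\norm{S_n}\ge(2n)^{-2s}n$. Hence \eqref{type} can hold for all two-sided sequences
only if $r(1-2s)\le1$. \qed

\end{document}
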